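\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Mehler's Formula, Finite Width, and a Universal Depth Barrier\\ for Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
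\maketitle

\begin{abstract}
We prove that no choice of activation functions frees a Gaussian-initialized network from its depth-to-width ratio. Between Gaussian layers of widths $m_1,\dots,m_L$ we allow arbitrary measurable maps with normalized output, which may change from layer to layer and depend on the depth and the widths. Let $\tau=\sum_\ell 1/m_\ell$. We show that no statistic of the outputs at two inputs recovers their correlation with error below $c\min\{1,\sqrt\tau\}$, where $c$ is an absolute constant. Deep linear networks attain this rate. It follows that the activations can be chosen to give a Gaussian process limit with a non-constant kernel if and only if $\tau\to0$, and that approximating such a kernel within $\epsilon$ at depth $L$ takes $\Omega(L^2/\epsilon^2)$ neurons. The bound extends to unnormalized networks of finite precision, and it determines how many bits a skip connection must carry to overcome it. The main tool is a Schwarz--Pick lemma for the law of a finite-width kernel. We also show that the duality between compositional kernels and branching processes has an exact counterpart at every width.
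\end{abstract}

\section{Introduction}

When a randomly initialized network is infinitely wide, the correlation between the representations of two inputs evolves deterministically through the layers \citep{DFS16,Poole16}. \citet{LT20} observed that, by Mehler's formula, each layer acts on this correlation as a probability generating function (PGF). The compositional kernel is therefore the PGF of a branching process, and they used this to classify activation functions by their behavior at large depth. For a fixed non-linear activation the kernel degenerates as the depth grows. Much work has gone into designing activations that propagate signals further \citep{Klambauer17,Martens21}, and at infinite width the degeneracy can be avoided by letting the activation depend on the depth.

Finite width brings a second obstacle. A layer of width $m$ perturbs the correlation by a random amount of order $m^{-1/2}$. In the non-degenerate cases that have been worked out, these errors add up, and their total variance is governed by
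\[
\tau:=\frac1{m_1}+\dots+\frac1{m_L},
\]
which is $L/m$ for equal widths \citep{HR18,RYH22,LNR22}. Can a better activation remove this obstacle too? In a chain of noisy channels, non-linear relays usually help a great deal. If each layer could round the correlation to a grid of spacing $C\sqrt{\log L/m}$, the errors would not accumulate. Calculations for particular families of activations cannot exclude such a mechanism.

We show that there is no such mechanism. For any measurable non-linearities with normalized output, the laws $Q_\rho$ and $Q_{\tilde\rho}$ of the pair of outputs at input correlations $\rho$ and $\tilde\rho$ satisfy
\begin{equation}\label{eq:intro}
\|Q_\rho-Q_{\tilde\rho}\|_{\rm TV}\le C\,|\artanh\rho-\artanh\tilde\rho|\,\sqrt{1+1/\tau},
\end{equation}
with an absolute constant $C$ (Theorem~\ref{thm:main}). Thus a network of width $m$ and depth $L$ resolves correlations no better than one layer of width $O(1+m/L)$. The paper is organized around three questions.

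\medskip\noindent\textbf{Duality at finite width.} What remains of the branching process when the width is finite? Section~\ref{sec:dual} shows that an exact dual Markov chain exists at every width. It forces the mean kernel to contract the hyperbolic metric. We then prove a version of this contraction, up to a constant factor, for the whole law of the kernel.

\medskip\noindent\textbf{Depth and width: tradeoffs.} How accurately can the best possible activations carry a correlation through $L$ layers? How much does it help if some bits bypass the weights? Section~\ref{sec:main} answers both questions up to absolute constants.

\medskip\noindent\textbf{Gaussian limits and random features.} For which widths can a deep network realize a non-trivial deterministic kernel? How much is saved by compressing its layers into one? Section~\ref{sec:kernels} gives a necessary and sufficient condition for the first question and a lower bound on the number of neurons for the second.

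\subsection{Related Work}

\citet{HR18} identified $\tau$ as the parameter that controls fluctuations in ReLU networks. \citet{RYH22} and \citet{Hanin24} developed expansions in the inverse width for broad classes of fixed activations, in which $L/m$ is the effective depth at criticality. \citet{LNR22} obtained a diffusion limit at fixed $L/m$ for activations that approach the identity at a specific rate. Recent work treats higher-order corrections \citep{NO26}, finite-width effects near the edge of chaos \citep{Caesar26,CPV26}, and the infinite-depth limit of deep Gaussian processes with a Gaussian kernel \citep{KM26}. Each of these results starts from a given class of non-linearities. The closest negative result is that of \citet{PSG17}: at infinite width, with Gaussian weights, no coordinatewise activation keeps the spectrum of the Jacobian concentrated as the depth grows. Orthogonal weights \citep{Saxe14} and scaled residual connections \citep{HY23} are known ways around these problems. For arbitrary non-linearities, the only earlier bound of the form \eqref{eq:intro} that we know comes from applying the data processing inequality after the first layer. It has $\sqrt{m_1}$ on the right and does not improve with depth.

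Chains of noisy channels with arbitrary relays were studied by \citet{PW16}. There the relay sees the signal. Here the signal is a relation between two forward passes, and the relay sees only one of them. This places the problem in communication complexity, where estimating a correlation within $\epsilon$ is known to need order $\epsilon^{-2}$ bits \citep{Woodruff04,HLPS19}. Our proof borrows three devices: the hypercontractive analysis of one-way messages \citep{GKKRW07}, random hyperplane sketches \citep{Charikar02}, and distance estimation from random landmarks \citep{KSW09}. Its last step is an improvement of regularity from scale to scale, modeled on the iterations of De Giorgi and Campanato for elliptic equations. Lemma~\ref{lem:dual} is a moment duality in the sense surveyed by \citet{JK14}.

\section{Preliminary}

The letters $C$ and $c$ denote positive absolute constants whose values may change from line to line.

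\paragraph{Mehler's formula.} A pair $(g,g')$ in $\RR^m\times\RR^m$ is \emph{$\varrho$-correlated} if the pairs $(g_i,g_i')$ are independent and jointly Gaussian, with standard marginals and correlation $\varrho$. We write $\EE_\varrho$ and $\PP_\varrho$ under this law. Let $\{e_{\mathbf k}\}$ be the orthonormal Hermite basis for the standard Gaussian measure on $\RR^m$. Let $\Pi_j$ be the projection onto total degree $j$, applied coordinatewise to vector-valued functions.

\begin{proposition}[Mehler's formula and hypercontractivity]\label{prop:mehler}
For $|\varrho|<1$, the density of $\PP_\varrho$ with respect to $\PP_0$ is $\sum_{\mathbf k}\varrho^{|\mathbf k|}e_{\mathbf k}(g)e_{\mathbf k}(g')$. For square integrable $F,F'$ and $|\varrho|\le1$,
\begin{equation}\label{eq:mehler}
\EE_\varrho\langle F(g),F'(g')\rangle=\sum_{j\ge0}\varrho^j\langle\Pi_jF,\Pi_jF'\rangle_{L^2}.
\end{equation}
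For scalar $F$ one has $\big(\sum_j\varrho^{2j}\|\Pi_jF\|_{L^2}^2\big)^{1/2}\le\|F\|_{L^{1+\varrho^2}}$ \citep{Nelson73}.
\end{proposition}

\paragraph{Networks with Gaussian layers.} Our model places no restriction on the non-linearity. It also includes a finite register, which passes from layer to layer without meeting the weights.

\begin{definition}[Network]\label{def:net}
Fix widths $m_1,\dots,m_L\ge1$, dimensions $d_0\ge2$ and $d_1,\dots,d_L\ge1$, a set $\cA$ with $N$ elements, and Borel maps
\[
\Phi_\ell:\cA\times\RR^{m_\ell}\to\cA\times\mathbb S^{d_\ell-1},
\]
called blocks. Let $W^\ell\in\RR^{m_\ell\times d_{\ell-1}}$ be independent matrices with i.i.d.\ standard Gaussian entries. Starting from $h^0=x\in\mathbb S^{d_0-1}$ and a fixed $a^0\in\cA$, put
\[
z^\ell=W^\ell h^{\ell-1},\qquad (a^\ell,h^\ell)=\Phi_\ell(a^{\ell-1},z^\ell).
\]
The output at $x$ is $(a^{L-1},z^L)$, which determines $(a^L,h^L)$. The effective depth is $\tau=\sum_\ell1/m_\ell$. The network is normalized if $N=1$.
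\end{definition}

\begin{remark}[Examples]\label{rem:examples}
(a) The multi-layer perceptron (MLP) of \citet{LT20} is the normalized network with $\Phi_\ell(z)=\sigma(z)/\|\sigma(z)\|$, where $0/0$ is read as a fixed unit vector. The activation may depend on $\ell$, on $L$ and on the widths. A Gaussian bias is one more column of $W^\ell$, acting on a constant coordinate appended to $h^{\ell-1}$.

(b) Consider an MLP of width $m$ without normalization, whose activations are integer multiples of a fixed unit and are at most $2^b$ units in absolute value. The norm of a hidden vector takes at most $1+m4^b$ values. Storing it in the register gives a network with $\log N\le C(b+\log m)$.

(c) A block may be discontinuous, may mix coordinates, and may itself be a deep network. It may also be random, provided it is independent of the matrices $W^\ell$ and is the same for all inputs. In that case one conditions on it.
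\end{remark}

\paragraph{The pair process.} Run the network on two inputs $x,x'$ with $\langle x,x'\rangle=\rho$, and let $\rho_\ell=\langle h^\ell(x),h^\ell(x')\rangle$. Thus $\rho_L$ is the finite-width kernel. Given the earlier layers, the two vectors $z^\ell$ are $\rho_{\ell-1}$-correlated. Hence the law $Q_\rho$ of the pair of outputs depends only on $\rho$, and
\[
X_\ell=\big(a^\ell(x),\,a^\ell(x'),\,\artanh\rho_\ell\big)
\]
is a Markov chain on $\cS=\cA^2\times[-\infty,\infty]$. The same rule defines the chain from any initial state. A \emph{segment} is a run of consecutive layers, possibly empty. We identify it with its transition kernel $P$, write $P\psi(v)=\int\psi\,dP(v,\cdot)$, and write $\tau(P)$ for its effective depth.

The space $\cS$ consists of $N^2$ lines and of isolated points, at which the last coordinate is infinite. For $v$ on a line, $v+u$ denotes the shift of its last coordinate, and $\dist(v,v+u)=|u|$. Distinct states that are not on a common line are at distance $\infty$. Put $A^r=\{v:\dist(v,A)\le r\}$ and
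\[
\|\psi\|_r=\sup|\psi|+r\sup|\psi'|+r^2\sup|\psi''|,\qquad
\Delta_u^2\psi(v)=\psi(v+u)-2\psi(v)+\psi(v-u).
\]
Derivatives and differences are taken along lines and are set to zero at isolated points. Mollifying the indicator of $A^{r/2}$ gives, for every set $A$, a function $\psi$ with
\begin{equation}\label{eq:bump}
\one_A\le\psi\le\one_{A^r},\qquad\|\psi\|_r\le C.
\end{equation}
All our estimates hold at scales up to
\[
r_N:=(1+\log N)^{-1/2}.
\]

\begin{proposition}[\citealp{Strassen65}]\label{prop:strassen}
Let $\nu,\nu'$ be measures on $\cS$ with the same finite mass $M$. If $\nu(A)\le\nu'(A^r)+\epsilon$ for all closed $A$, then some coupling of $\nu$ and $\nu'$ gives mass at least $M-\epsilon$ to the pairs at distance at most $r$.
\end{proposition}

\section{Finite-Width Kernel and Its Dual Process}\label{sec:dual}

\subsection{Warm up: Duality at finite width}

In this subsection the network is normalized. Define
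\[
p_\ell(k,j):=\big\|\Pi_j\Phi_\ell^{\otimes k}\big\|_{L^2}^2,\qquad k,j\ge0.
\]
The tensor $\Phi_\ell(z)^{\otimes k}$ has norm one, so $p_\ell$ is a stochastic matrix. The state $0$ is absorbing.

\begin{lemma}[Duality: finite-width networks and Markov chains]\label{lem:dual}
Let $Z_0,\dots,Z_L$ be the Markov chain with successive transition matrices $p_L,\dots,p_1$. For all widths, all $k\ge0$ and all $\rho\in[-1,1]$,
\[
\EE[\rho_L^k]=\EE\big[\rho^{Z_L}\,\big|\,Z_0=k\big].
\]
\end{lemma}

\begin{proof}
Since $\langle h,h'\rangle^k=\langle h^{\otimes k},h'^{\otimes k}\rangle$, formula \eqref{eq:mehler} gives $\EE[\rho_\ell^k\mid\rho_{\ell-1}]=\sum_jp_\ell(k,j)\rho_{\ell-1}^j$. Apply this for $\ell=L,\dots,1$.
\end{proof}

For an MLP whose activation has dual PGF $G_\sigma$, the law of large numbers gives $\sum_jp_\ell(k,j)\rho^j\to G_\sigma(\rho)^k$ as $m_\ell\to\infty$. In that limit the $k$ individuals reproduce independently, and $Z$ is the Galton--Watson process of \citet{LT20}. At finite width they interact. For the sign activation, for instance, each individual picks a neuron uniformly at random, individuals on the same neuron cancel in pairs, and the survivors reproduce according to $G_\sigma$. The description of the infinite-depth limit by extinction probabilities carries over without any regularity assumption.

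\begin{corollary}[Unscaled limit at fixed width]\label{cor:limit}
Suppose that all blocks equal $\Phi$, and let $\xi_k$ be the probability that $Z$, started at $k$, is absorbed at $0$. Let $|\rho|<1$. If $\Phi$ is not almost everywhere odd, then $\rho_L$ converges in law as $L\to\infty$ to the distribution with moments $(\xi_k)$. If $\Phi$ is odd, then $\rho_L^2$ converges in law to the distribution with moments $(\xi_{2k})$. Neither limit depends on $\rho$.
\end{corollary}

\subsection{A Schwarz--Pick lemma for the law of the kernel}

By Lemma~\ref{lem:dual}, the mean kernel $K_L(\rho)=\EE\rho_L$ is a PGF. Unless it is identically one, it maps the complex unit disc into itself. The Schwarz--Pick lemma then gives
\begin{equation}\label{eq:SP}
|\artanh K_L(\rho)-\artanh K_L(\tilde\rho)|\le|\artanh\rho-\artanh\tilde\rho|.
\end{equation}
In the same coordinate $\artanh\rho$, a layer of width $m$ has Fisher information $m(1+\rho^2)\le2m$. This suggests why $\tau$ should be universal: every layer adds noise, and no layer can magnify the signal beforehand.

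Inequality \eqref{eq:SP} is not enough for a proof, because it concerns only a mean. The law of $\rho_L$ need not be concentrated. It could store information in the fine digits of $\rho_L$, or in the order of magnitude of $1-\rho_L$. The next theorem controls the whole law.

\begin{theorem}[Schwarz--Pick lemma for laws]\label{thm:SP}
There are absolute constants $C$ and $c_0\in(0,1]$ such that the following holds for every segment $P$ of every network and every $r\in(0,r_N]$.
\begin{itemize}
\item[(i)] If $\|\psi\|_r\le1$, then $f=P\psi$ satisfies, for all $u$ and $v$,
\[
|\Delta_u^2f|\le C|u/r|^{3/2},\qquad|f'|\le C/r,\qquad|f'(v+u)-f'(v)|\le C|u|^{1/2}r^{-3/2}.
\]
\item[(ii)] If $\dist(v,v')\le c_0r$, then $P(v',A)\le C\,P(v,A^r)^{1/4}$ for every Borel set $A$.
\end{itemize}
\end{theorem}

The constants do not depend on the number of layers in the segment. Part (i) says that a network cannot sharpen a test function by more than a constant factor. Part (ii) says that the region carrying almost all of the law moves at a bounded speed as the input correlation varies.

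The idea of the proof is to view the two forward passes as two parties. Each sends the other $O(n)$ bits, after which one of them knows $\artanh\rho_L$ to within $O(n^{-1/2})$, however close $\rho_L$ is to $\pm1$. By Mehler's formula and hypercontractivity, the mean of anything bounded that is computed in this way is analytic in the input at scale $n^{-1/2}$. The details are in Appendix~\ref{app:dual}.

\section{Depth and Width: Tradeoffs}\label{sec:main}

\subsection{The depth barrier}

\begin{theorem}[Universal depth barrier]\label{thm:main}
There is an absolute constant $C$ such that, for every network in Definition~\ref{def:net} and all $\rho,\tilde\rho\in(-1,1)$,
\[
\|Q_\rho-Q_{\tilde\rho}\|_{\rm TV}\le C\,|\artanh\rho-\artanh\tilde\rho|\,\sqrt{m_{\rm eff}},
\qquad m_{\rm eff}:=\Big(\sum_{\ell=1}^L\frac1{m_\ell}\Big)^{-1}+1+\log N.
\]
\end{theorem}

\begin{corollary}[Best accuracy over all activations]\label{cor:minimax}
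For every network and every estimator $\hat\rho$ computed from the pair of outputs, $\sup_{|\rho|\le1/2}\EE|\hat\rho-\rho|\ge c\,m_{\rm eff}^{-1/2}$. For $L$ layers of width $m$ and a register of size $N\le2^m$, this is sharp up to absolute constants:
\[
\inf_{\Phi_1,\dots,\Phi_L}\ \inf_{\hat\rho}\ \sup_{|\rho|\le1/2}\EE|\hat\rho-\rho|\ \asymp\ \Big(\frac mL+1+\log N\Big)^{-1/2}.
\]
\end{corollary}

Each term of $m_{\rm eff}$ has a meaning. The first is attained by the linear activation, so non-linearity gains at most a constant factor. The second cannot be removed from Theorem~\ref{thm:main}: the block $\Phi(z)=\sign z_1$ preserves $\rho_1\in\{\pm1\}$ forever, and $\EE\rho_1=\frac2\pi\arcsin\rho$. The third prices a skip connection. To carry correlations with accuracy $\epsilon$ to a depth $L\gg m\epsilon^2$, order $\epsilon^{-2}$ bits must bypass the weights. For an unnormalized MLP with $b$-bit activations, Remark~\ref{rem:examples} gives $m_{\rm eff}\le C(m/L+b+\log m)$.

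\begin{remark}[Scope]
Some restriction on the norm is necessary. Let the first block output the real number $\exp(\sum_i5^{-i}\sign z_i)$, and let the later layers be linear and unnormalized. The ratio of the two norms is then preserved exactly, and it reveals which of the $m_1$ signs differ. The assumption on the weights also matters, since a linear network with square orthogonal weights preserves all correlations. The theorem concerns pairs of inputs at initialization, and it does not address training. The constant $C$ produced by our proof is very large, and we do not determine its best value.
\end{remark}

\subsection{Why errors cannot be corrected}

Theorem~\ref{thm:main} follows from Theorem~\ref{thm:SP} through two lemmas. The first says that an effective depth of order $r^2$ creates some overlap at scale $r$.

\begin{lemma}[Overlap]\label{lem:overlap}
For every $\kappa\ge1$ there is $\eta=\eta(\kappa)\in(0,1/4)$ with the following property. If $r\le r_N$, $\tau(P)\ge r^2/\eta$ and $\dist(v,v')\le\kappa r$, then for every Borel set $A$,
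\[
P(v,A)\le P(v',A^r)+1-\eta.
\]
\end{lemma}

To see why, suppose that some test separates $v$ from $v'$ almost perfectly, and follow its conditional mean through the layers. This martingale is bounded, so the Cram\'er--Rao inequality forces the chain to lie, at some layer, where the conditional mean is nearly flat. Now move the starting point from $v$ to $v'$. By Theorem~\ref{thm:SP}(ii) the law at that layer travels a distance $O(\kappa r)$ through flat regions, which is too short to change the outcome of the test.

The second lemma turns a small overlap into an almost complete one.

\begin{lemma}[Contraction]\label{lem:contract}
For every $\delta\in(0,1/2)$ there is $B=B(\delta)$ with the following property. If $r\le\delta r_N$, $\tau(P)\ge Br^2$ and $\dist(v,v')\le r$, then for all $s\le r_N$ and all $\psi$,
\[
|P\psi(v)-P\psi(v')|\le C\delta\,(1+r/s)\,\|\psi\|_s.
\]
\end{lemma}

This lemma shows that an effective depth of order $R^2$ doubles the scale $R$ on which the mean of a test is smooth. These depths form a geometric series, so effective depth $\tau$ gives smoothness at scale $\sqrt\tau$, until the scale reaches order $r_N$. Appendix~\ref{app:main} carries out the iteration.

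\section{Kernels to Networks: Gaussian Limits and Random Features}\label{sec:kernels}

In this section networks are normalized. We attach the readout $y(x)=\langle\theta,h^L(x)\rangle$, where $\theta$ is an independent standard Gaussian vector. The readout is not counted in $\tau$.

\begin{theorem}[Existence of Gaussian process limits]\label{thm:GP}
Consider a sequence of depths and widths, with effective depths $\tau_n$.
\begin{itemize}
\item[(i)] If $\tau_n\to0$, then for every PGF $K$ there are MLPs of these shapes whose readouts converge, in finite-dimensional distributions, to the centered Gaussian process with covariance $K(\langle x,x'\rangle)$.
\item[(ii)] Suppose that $\tau_n\not\to0$, and choose the blocks in any way. If for every $\rho\in(-1,1)$ the pair $(y(x),y(x'))$ converges in law to a Gaussian vector with correlation $K(\rho)$, then $K$ is constant on $(-1,1)$.
\end{itemize}
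\end{theorem}

Kernels that are constant on $(-1,1)$ are the degenerate large-depth limits in \citet{LT20}. They may memorize a dataset, but they take the same value on all pairs of non-parallel inputs. By part (ii), no other deterministic limit is available once the depth is comparable to the width. There is also a non-asymptotic version.

\begin{corollary}[Cost of depth for random features]\label{cor:features}
Let $K$ be a non-constant PGF, let $\beta=K'(1/4)>0$, and let $\epsilon\le c\beta$. Suppose that a network satisfies $\PP(|\rho_L-K(\rho)|\le\epsilon)\ge2/3$ for all $\rho\in[1/4,1/2]$. Then
\[
\sum_{\ell=1}^L\frac1{m_\ell}\le\frac{C\epsilon^2}{\beta^2}
\qquad\text{and}\qquad
\sum_{\ell=1}^Lm_\ell\ge\frac{c\beta^2L^2}{\epsilon^2}.
\]
\end{corollary}

\citet{LT20} proposed to realize a compositional kernel by a single layer with a compressed activation. If that activation has a finite fourth moment, Chebyshev's inequality shows that $O(\epsilon^{-2})$ neurons suffice, with a constant depending on the kernel. For such a fixed kernel, compression therefore saves a factor of order $L^2$ in neurons over every depth-$L$ realization, whatever its activations.

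\begin{thebibliography}{99}

\bibitem[Caesar(2026)]{Caesar26}
A.~Caesar. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582, 2026.

\bibitem[Charikar(2002)]{Charikar02}
M.~Charikar. Similarity estimation techniques from rounding algorithms. In \emph{STOC}, 2002.

\bibitem[Combette et~al.(2026)]{CPV26}
A.~Combette, N.~Pustelnik, and A.~Venaille. Correlation flow in deep neural networks. arXiv:2608.08350, 2026.

\bibitem[Daniely et~al.(2016)]{DFS16}
A.~Daniely, R.~Frostig, and Y.~Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. In \emph{NeurIPS}, 2016.

\bibitem[Gavinsky et~al.(2007)]{GKKRW07}
D.~Gavinsky, J.~Kempe, I.~Kerenidis, R.~Raz, and R.~de~Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. In \emph{STOC}, 2007.

\bibitem[Hadar et~al.(2019)]{HLPS19}
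U.~Hadar, J.~Liu, Y.~Polyanskiy, and O.~Shayevitz. Communication complexity of estimating correlations. In \emph{STOC}, 2019.

\bibitem[Hanin(2024)]{Hanin24}
B.~Hanin. Random fully connected neural networks as perturbatively solvable hierarchies. \emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem[Hanin and Rolnick(2018)]{HR18}
B.~Hanin and D.~Rolnick. How to start training: The effect of initialization and architecture. In \emph{NeurIPS}, 2018.

\bibitem[Hayou and Yang(2023)]{HY23}
S.~Hayou and G.~Yang. Width and depth limits commute in residual networks. In \emph{ICML}, 2023.

\bibitem[Jansen and Kurt(2014)]{JK14}
S.~Jansen and N.~Kurt. On the notion(s) of duality for Markov processes. \emph{Probability Surveys}, 11:59--120, 2014.

\bibitem[Klambauer et~al.(2017)]{Klambauer17}
G.~Klambauer, T.~Unterthiner, A.~Mayr, and S.~Hochreiter. Self-normalizing neural networks. In \emph{NeurIPS}, 2017.

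\bibitem[Kleinberg et~al.(2009)]{KSW09}
J.~Kleinberg, A.~Slivkins, and T.~Wexler. Triangulation and embedding using small sets of beacons. \emph{Journal of the ACM}, 56(6), 2009.

\bibitem[Kozdoba and Mannor(2026)]{KM26}
M.~Kozdoba and S.~Mannor. How deep are deep GPs, really? A sharp threshold and a non-Gaussian limit for compositional GPs. arXiv:2606.08218, 2026.

\bibitem[Li et~al.(2022)]{LNR22}
M.~B. Li, M.~Nica, and D.~M. Roy. The neural covariance SDE: Shaped infinite depth-and-width networks at initialization. In \emph{NeurIPS}, 2022.

\bibitem[Liang and Tran-Bach(2020)]{LT20}
T.~Liang and H.~Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. arXiv:2004.04767, 2020.

\bibitem[Martens et~al.(2021)]{Martens21}
J.~Martens, A.~Ballard, G.~Desjardins, G.~Swirszcz, V.~Dalibard, J.~Sohl-Dickstein, and S.~S. Schoenholz. Rapid training of deep neural networks without skip connections or normalization layers using deep kernel shaping. arXiv:2110.01765, 2021.

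\bibitem[Nelson(1973)]{Nelson73}
E.~Nelson. The free Markoff field. \emph{Journal of Functional Analysis}, 12:211--227, 1973.

\bibitem[Nica and Ortmann(2026)]{NO26}
M.~Nica and J.~Ortmann. Para-Gaussian approximations of random deep neural networks. arXiv:2610.37388, 2026.

\bibitem[Pennington et~al.(2017)]{PSG17}
J.~Pennington, S.~S. Schoenholz, and S.~Ganguli. Resurrecting the sigmoid in deep learning through dynamical isometry: Theory and practice. In \emph{NeurIPS}, 2017.

\bibitem[Polyanskiy and Wu(2016)]{PW16}
Y.~Polyanskiy and Y.~Wu. Dissipation of information in channels with input constraints. \emph{IEEE Transactions on Information Theory}, 62(1):35--55, 2016.

\bibitem[Poole et~al.(2016)]{Poole16}
B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein, and S.~Ganguli. Exponential expressivity in deep neural networks through transient chaos. In \emph{NeurIPS}, 2016.

\bibitem[Roberts et~al.(2022)]{RYH22}
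D.~A. Roberts, S.~Yaida, and B.~Hanin. \emph{The Principles of Deep Learning Theory}. Cambridge University Press, 2022.

\bibitem[Saxe et~al.(2014)]{Saxe14}
A.~M. Saxe, J.~L. McClelland, and S.~Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. In \emph{ICLR}, 2014.

\bibitem[Strassen(1965)]{Strassen65}
V.~Strassen. The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics}, 36:423--439, 1965.

\bibitem[Woodruff(2004)]{Woodruff04}
D.~Woodruff. Optimal space lower bounds for all frequency moments. In \emph{SODA}, 2004.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proofs in Section~\ref{sec:dual}}\label{app:dual}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
For even $k$ we have $p(k,0)=\|\EE\Phi^{\otimes k}\|^2>0$, because some diagonal entry $\EE\Phi_i^k$ is positive. For odd $k$, the function $\Phi^{\otimes k}$ is odd only if $\Phi$ is. So if $\Phi$ is not odd, every odd state leads with positive probability to an even one. Every state then leads to $0$, so all other states are transient. Almost surely $Z$ is absorbed or tends to infinity, and Lemma~\ref{lem:dual} gives $\EE\rho_L^k\to\xi_k$. Since $|\rho_L|\le1$, convergence of moments implies convergence in law. If $\Phi$ is odd, a chain started at an even state stays even, and the same argument applies to the even moments.
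\end{proof}

\subsubsection{Two elementary lemmas}

\begin{lemma}[Dyadic decomposition]\label{lem:dyadic}
Let $\gamma\in\{5/4,3/2\}$ and $R>0$. Let $f:\cS\to[-1,1]$ be continuous on lines, with $|\Delta_u^2f|\le|u/R|^\gamma$ for all $u$. Then $f=\sum_{j\ge0}f_j$ with $\|f_j\|_{2^{-j}R}\le C2^{-j\gamma}$. Moreover $|f'|\le C/R$ and $|f'(v+u)-f'(v)|\le C|u|^{\gamma-1}R^{-\gamma}$.
\end{lemma}

\begin{proof}
Let $\varphi$ be a smooth even probability density supported in $[-1,1]$. Put $\varphi_s=\varphi(\cdot/s)/s$ and $s_j=2^{-j}R$. On lines set $f_0=f*\varphi_R$ and $f_j=f*(\varphi_{s_j}-\varphi_{2s_j})$ for $j\ge1$. At isolated points set $f_0=f$ and $f_j=0$. If a kernel $k$ is even and has integral zero, then $f*k=\frac12\int k(u)\Delta_u^2f\,du$. Applying this to $\varphi_{s_j}-\varphi_{2s_j}$ and to its second derivative gives $|f_j|+s_j^2|f_j''|\le C2^{-j\gamma}$. Taylor's formula gives the same bound for $s_j|f_j'|$. The bound for $f_0$ follows from $|f|\le1$. For the last two claims, sum $2^{-j\gamma}/s_j$ and $2^{-j\gamma}\min\{1/s_j,|u|/s_j^2\}$ over $j$.
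\end{proof}

Next we recenter any starting state at an independent pair. Let $v$ have finite last coordinate $s_0$. Put $\bar\rho=|\tanh s_0|$, and let $\varsigma=1$ if $s_0\ge0$ and $\varsigma=-1$ otherwise. For real $|u|\le1/10$, a pair with correlation $\tanh(s_0+u)$ can be realized as
\begin{equation}\label{eq:recenter}
z=\sqrt{\bar\rho}\,g_0+\sqrt{1-\bar\rho}\,g,\qquad
z'=\varsigma\big(\sqrt{\bar\rho}\,g_0+\sqrt{1-\bar\rho}\,g'\big).
\end{equation}
Here $g_0$ is standard Gaussian and independent of the $\varrho(u)$-correlated pair $(g,g')$, where
\[
\varrho(u)=\frac{(1+\bar\rho)\tanh(\varsigma u)}{1+\bar\rho\tanh(\varsigma u)}.
\]
This follows from the addition formula for $\tanh$. The function $\varrho(u)$ is analytic on the complex disc $|u|\le1/10$, and $|\varrho(u)|\le3|u|$ there.

\begin{lemma}[One layer]\label{lem:onelayer}
Let $F:\cA^2\times\RR^m\times\RR^m\to[-1,1]$ be Borel, and put $\psi(a,a',s)=\EE_{\tanh s}F(a,a',z,z')$. Then $\|\psi\|_{m^{-1/2}}\le C$.
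\end{lemma}

\begin{proof}
Use \eqref{eq:recenter} and condition on $g_0$, so that $F$ is a function of $(g,g')$. By Mehler's formula its mean is $\sum_{\mathbf k}\varrho(u)^{|\mathbf k|}\langle F,e_{\mathbf k}\otimes e_{\mathbf k}\rangle$. By the Cauchy--Schwarz and Bessel inequalities, this has modulus at most $(1-|\varrho(u)|^2)^{-m/2}\le C$ for complex $|u|\le m^{-1/2}/10$. Average over $g_0$ and apply Cauchy's estimates at $u=0$.
\end{proof}

\subsubsection{Sketching a distance at an unknown scale}

\begin{lemma}[Short messages]\label{lem:message}
Let $\omega$ be independent of $(g,g')$. Let $M(g,\omega)$ take values in $\{1,\dots,J\}$ and let $H$ take values in $[0,1]$. Then $q(\varrho)=\EE_\varrho H(M(g,\omega),g',\omega)$ extends analytically to the unit disc, and
\[
|q(\varrho)|\le J^{|\varrho|^2}q(0)^{1/2}.
\]
\end{lemma}

\begin{proof}
By Jensen's inequality we may fix $\omega$. Put $p_i=\PP(M=i)$, $H_i=H(i,\cdot)$ and $t=|\varrho|^2$. Formula \eqref{eq:mehler} gives the power series $q(\varrho)=\sum_i\sum_j\varrho^j\langle\Pi_j\one_{M=i},\Pi_jH_i\rangle$. By hypercontractivity and two uses of Cauchy--Schwarz,
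\[
|q(\varrho)|\le\sum_ip_i^{1/(1+t)}\|H_i\|_{L^2}
\le\Big(\sum_ip_i^{(1-t)/(1+t)}\Big)^{1/2}\Big(\sum_ip_i\|H_i\|_{L^2}^2\Big)^{1/2}.
\]
The first sum on the right is at most $J^{2t}$ by concavity. The second is at most $q(0)$ because $H_i^2\le H_i$.
\end{proof}

\begin{lemma}[Distance sketch]\label{lem:sketch}
Let $(a,h)\in\cA\times\RR^d$ be a Borel function of $g$, and let $(a',h')\in\cA\times\RR^d$ be a Borel function of $g'$. Put $\lambda=\log\|h-h'\|\in[-\infty,\infty)$. Let $n\ge C(1+\log N)$ be an integer. There are a random variable $\omega$ independent of $(g,g')$ and a real-valued $Y=Y(g,g',\omega)$ such that, for all $(g,g')$ and $t>0$,
\begin{equation}\label{eq:Y}
|\EE_\omega Y|\le C/n,\qquad\PP_\omega(|Y|>t)\le Ce^{-cnt^2}.
\end{equation}
Moreover, for every Borel $\chi:\cA^2\times[-\infty,\infty)\to[0,1]$ there is an analytic function $q$ on the unit disc, with $0\le q(0)\le1$, such that
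\begin{align}
|q(\varrho)|&\le2e^{Cn|\varrho|^2}q(0)^{1/2}&&\text{for complex }|\varrho|<1,\label{eq:q1}\\
\big|q(\varrho)-\EE_\varrho\chi(a,a',\lambda+Y)\big|&\le Ce^{-cn}&&\text{for real }|\varrho|\le c.\label{eq:q2}
\end{align}
\end{lemma}

\begin{proof}
\textbf{Shared randomness.} Let $T=\lceil e^n\rceil$. The variable $\omega$ consists of the following independent objects:
\begin{itemize}
\item $T$ samples from the law of $h$ and $T$ samples from the law of $h'$, all called landmarks;
\item standard Gaussian vectors $\theta_1,\dots,\theta_n\in\RR^d$;
\item a function $\zeta:\mathbb Z\cup\{-\infty\}\to\{1,\dots,T\}$ with i.i.d.\ uniform values;
\item two uniform variables $V,V'$ on $(0,1)$.
\end{itemize}
The laws of $h$ and $h'$, and hence that of $\omega$, do not depend on $\varrho$.

\textbf{Messages.} Let $w$ be the landmark nearest to $h$, with ties broken by index. Put $D=\|h-w\|$ and $j=\lfloor n\log D\rfloor\in\mathbb Z\cup\{-\infty\}$. Define $w',D',j'$ from $h'$ in the same way. Given the landmarks, let $\mu$ be the average of the laws of $j$ and $j'$, and put
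\[
U=\mu(\{k<j\})+V\mu(\{j\}),\qquad U'=\mu(\{k<j'\})+V'\mu(\{j'\}).
\]
Given the landmarks, the average of the laws of $U$ and $U'$ is uniform on $[0,1]$, so each has density at most $2$. Also, $U<U'$ implies $j\le j'$. The message $M(g,\omega)$ consists of $a$, the index of $w$, the number $\lfloor TU\rfloor$, the value $\zeta(j)$, and the $n$ signs of $\langle\theta_k,h-w\rangle$, with $\sign0=1$. Define $M'(g',\omega)$ symmetrically. Each message takes at most $e^{Cn}$ values.

We say that there is a \emph{tie} if $\lfloor TU\rfloor=\lfloor TU'\rfloor$. We describe the rest of the construction on the event $\mathcal B=\{\lfloor TU\rfloor<\lfloor TU'\rfloor\}$. When the opposite strict inequality holds, the roles of $g$ and $g'$ are exchanged throughout.

\textbf{The estimate.} On $\mathcal B$ we have $j\le j'$, and hence $D\le2D'$. If $j'$ is finite and some integer $k\in[j'-n^2,j']$ has $\zeta(k)=\zeta(j)$, take the largest such $k$ and put $\hat D=e^{k/n}$. Otherwise put $\hat D=0$. Let $\hat\alpha$ be $\pi$ times the fraction of the vectors $\theta_k$ whose inner products with $h-w$ and $h'-w$ have different signs. Let $\alpha$ be the mean of $\hat\alpha$ over the $\theta_k$. When $h-w$ and $h'-w$ are both non-zero, $\alpha$ is the angle between them. Define the complex numbers
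\[
\xi=De^{i\alpha}-\|h'-w\|,\qquad\hat\xi=\hat De^{i\hat\alpha}-\|h'-w\|.
\]
By the law of cosines $|\xi|=\|h-h'\|$, and this also holds if one of the two vectors vanishes. Both $\one_{\mathcal B}$ and $\hat\xi$ are functions of $(M,g',\omega)$.

Call the sketch \emph{accurate} if $|\hat\alpha-\alpha|\le1/100$ and no integer $k\ne j$ in the above window has $\zeta(k)=\zeta(j)$. By Hoeffding's inequality and a union bound, this fails with probability at most $Ce^{-cn}$ for each $(g,g')$. For an accurate sketch $|\hat D-D|\le2D'/n$. Indeed, either $j$ lies in the window and is recovered, or $\hat D=0$ and $D\le e^{-n}D'$. Since $n$ is large, an accurate sketch satisfies
\begin{equation}\label{eq:xi}
|\hat\xi-\xi|\le D'/8,\qquad
\hat\xi-\xi=iDe^{i\alpha}(\hat\alpha-\alpha)+D'\cdot O\big((\hat\alpha-\alpha)^2+1/n\big).
\end{equation}

\textbf{Exceptional events.} Call the pair \emph{close} if $\|h-h'\|<D'/2$. Consider the event
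\[
\mathcal F=\mathcal B\cap\{|\hat\xi|<3D'/4\}.
\]
By \eqref{eq:xi}, a close pair in $\mathcal B$ with an accurate sketch belongs to $\mathcal F$. Conversely, on $\mathcal F$ an accurate sketch implies $\|h-h'\|<D'$, so that $h$ is strictly nearer to $h'$ than every landmark. Under $\PP_0$ this has probability at most $1/(T+1)$, because, given $h'$, the vector $h$ is exchangeable with the $T$ landmarks drawn from its law. Thus $\PP_0(\mathcal F)\le Ce^{-cn}$. Also $\PP_0(\text{tie})\le2/T$, since $U$ and $U'$ are then independent given the landmarks.

Both $\mathcal F$ and the tie are determined by $(M,g',\omega)$. By Lemma~\ref{lem:message}, their $\PP_\varrho$-probabilities are at most $Ce^{Cn\varrho^2-cn}$. Let $\mathcal G$ be the event that there is no tie, the sketch is accurate, and the pair is not close. We conclude that
\begin{equation}\label{eq:good}
\PP_\varrho(\mathcal G^c)\le Ce^{-cn}\qquad\text{for }|\varrho|\le c.
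\end{equation}

\textbf{The error term.} On $\mathcal G\cap\mathcal B\cap\{D'>0\}$ put $Y=\log|\hat\xi/\xi|$, and define $Y$ likewise in the symmetric case. Elsewhere put $Y=0$. If $D'=0$ on $\mathcal B$, then $D=\hat D=0$ and $\hat\xi=\xi$. So $\log|\hat\xi|=\lambda+Y$ on all of $\mathcal G$. On $\mathcal G\cap\mathcal B\cap\{D'>0\}$ we have $|\xi|\ge D'/2$, and \eqref{eq:xi} gives
\[
Y=\mathrm{Re}\big(iDe^{i\alpha}/\xi\big)\,(\hat\alpha-\alpha)+O\big((\hat\alpha-\alpha)^2+1/n\big).
\]
The coefficient of $\hat\alpha-\alpha$ is bounded by $4$ and does not depend on the $\theta_k$. These vectors enter $\mathcal G$ only through the condition $|\hat\alpha-\alpha|\le1/100$. Given everything else, $\hat\alpha-\alpha$ is an average of $n$ independent, centered, bounded variables. This proves \eqref{eq:Y}.

Finally, let $q(\varrho)$ be the sum of $\EE_\varrho[\one_{\mathcal B}\,\chi(a,a',\log|\hat\xi|)]$ and its symmetric counterpart. Lemma~\ref{lem:message} applies to each of the two terms and gives \eqref{eq:q1}. The bound \eqref{eq:q2} follows from \eqref{eq:good}.
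\end{proof}

\subsubsection{The Schwarz--Pick lemma}

\begin{proof}[Proof of Theorem~\ref{thm:SP}]
The claims are immediate if the segment is empty or $v$ is isolated. Otherwise $f$ is continuous on lines, by Lemma~\ref{lem:onelayer} applied to the first layer. By Lemma~\ref{lem:dyadic}, it suffices in (i) to bound $\Delta_u^2f(v)$.

\textbf{Reductions.} Realize the first layer, started from $v+u$, by \eqref{eq:recenter}. Condition on $g_0$ and on all later weights. The final state is then $(a,a',S)$ with $S=\artanh\langle h,h'\rangle$, where $(a,h)$ is a function of $g$ and $(a',h')$ is a function of $g'$. These functions do not depend on $u$, and $(g,g')$ is $\varrho(u)$-correlated. It is enough to prove the claims under this conditioning. The bound on $\Delta_u^2f$ can be averaged by linearity, and (ii) by Jensen's inequality.

Using a fixed smooth partition of unity in the last coordinate, write $\psi$ as the sum of a function supported in $[-1,\infty]$ and one supported in $[-\infty,1]$. Since $r\le1$, both have $\|\cdot\|_r\le C$. Likewise split $A$ into its parts in $[0,\infty]$ and $[-\infty,0)$. Replacing $h'$ by $-h'$ changes the sign of $S$, so we need only treat the first piece of each. Now
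\[
\lambda=\log\|h-h'\|=\tfrac12\log(2-2\tanh S).
\]
On $S\ge-2$ this change of variable has derivative in $[-1,-c]$ and a bounded second derivative, and it sends $+\infty$ to $-\infty$. We may therefore prove both claims with $\lambda$ in place of $S$, at the price of absolute constants.

\textbf{Part (i).} After an affine change of its values, the test function is some $\chi$ with values in $[0,1]$ and $\|\chi\|_r\le C$. Put $F(u)=\EE_{\varrho(u)}\chi(a,a',\lambda)$. For $j\ge0$ apply Lemma~\ref{lem:sketch} with $n_j=\lceil C4^jr^{-2}\rceil$, which is allowed because $r\le r_N$. Call the resulting function $q_j$ and put $F_j(u)=q_j(\varrho(u))$. By \eqref{eq:Y} we have $\EE_\omega Y^2\le C/n_j$. Taylor's formula, \eqref{eq:Y} and \eqref{eq:q2} give
\[
|F_j(u)-F(u)|\le C\Big(\frac1{n_jr}+\frac1{n_jr^2}+e^{-cn_j}\Big)\le C4^{-j}\qquad\text{for real }|u|\le c.
\]
Let $\delta_j=c2^{-j}r$ with $c$ small. By \eqref{eq:q1}, $|F_j|\le C$ on the complex disc $|u|\le2\delta_j$.

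Put $G_0=F_0$ and $G_j=F_j-F_{j-1}$. On $[-\delta_j,\delta_j]$ we have $|G_j|\le C4^{-j}$, and Cauchy's estimates give $\delta_j^8|G_j^{(8)}|\le C$. The Landau--Kolmogorov inequality on $[-1,1]$ states that
\[
\|G''\|_\infty\le C\|G\|_\infty^{3/4}\big(\|G\|_\infty+\|G^{(8)}\|_\infty\big)^{1/4}.
\]
After rescaling, it yields $|G_j''|\le C2^{-3j/2}\delta_j^{-2}\le C2^{j/2}r^{-2}$ on $[-\delta_j,\delta_j]$. For $\delta_{J+1}<|u|\le\delta_J$ we obtain
\[
|F(u)-2F(0)+F(-u)|\le C4^{-J}+Cu^2\sum_{j\le J}2^{j/2}r^{-2}\le C2^{-3J/2}\le C|u/r|^{3/2}.
\]
For $|u|>\delta_0$ the claim follows from $|f|\le1$.

\textbf{Part (ii).} We work in the coordinate $\lambda$, with neighborhoods of radius $t=cr$. We write $\PP_\varrho(A)$ for the probability that $(a,a',\lambda)\in A$. There is nothing to prove if $\PP_0(A^t)\ge1/2$. Otherwise take any $p\in(\PP_0(A^t),1/2]$. Apply Lemma~\ref{lem:sketch} with $\chi=\one_{A^{t/2}}$ and $n=\lceil Ct^{-2}\log(1/p)\rceil$. For $C$ large, both $\PP_\omega(|Y|>t/2)$ and the error in \eqref{eq:q2} are at most $p$. Hence $q(0)\le3p$, and for $|\varrho|\le c$,
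\[
\PP_\varrho(A)\le q(\varrho)+2p\le2e^{Cn\varrho^2}\sqrt{3p}+2p.
\]
If $|u|\le c_0r$ and $c_0$ is small, then $e^{Cn\varrho(u)^2}\le p^{-1/4}$. Thus $\PP_{\varrho(u)}(A)\le Cp^{1/4}$. Let $p$ decrease to $\PP_0(A^t)$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:main}}\label{app:main}

An \emph{observable} of a non-empty segment is a function $f(v)=\EE_vF$, where $v$ is the initial state and $F\in[-1,1]$ is a Borel function of the two outputs of the last layer. For example, $P\psi$ is an observable of $P$ if $|\psi|\le1$. Suppose that the segment contains a layer of width $m$. By Lemma~\ref{lem:onelayer}, $f=\tilde P\psi$, where $\tilde P$ consists of the layers before that one and $\|\psi\|_{m^{-1/2}}\le C$. Theorem~\ref{thm:SP}(i) gives
\begin{equation}\label{eq:narrow}
|f'|\le C/s,\qquad|\Delta_u^2f|\le C|u/s|^{3/2},\qquad\text{where }s=\min\{m^{-1/2},r_N\}.
\end{equation}

\subsubsection{Overlap and contraction}

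\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
We may assume that $v\ne v'$, so that they lie on one line. Suppose that the claim fails for $A$. Then $P(v,A)>1-\eta$ and $P(v',A^r)<\eta$. Take $\psi$ as in \eqref{eq:bump}. Number the layers of $P$ from $1$ to $L$, and put $f_\ell=\EE[\psi(X_L)\mid X_\ell=\cdot\,]$. Then
\begin{equation}\label{eq:contra}
f_0(v)>1-\eta,\qquad f_0(v')<\eta.
\end{equation}

\textbf{Scales.} Put $\delta=c_0/(32\kappa)$. By Theorem~\ref{thm:SP}(i) there is $t=c\delta^2r\le r$ such that each $f_\ell'$ changes by at most $\delta/r$ over a distance $t$. Choose equally spaced points $v=v_0,v_1,\dots,v_n=v'$ with $n=\lceil2\kappa r/(c_0t)\rceil$. Their spacing is at most $c_0t/2$. The number $n$ depends only on $\kappa$, and $nt\le4\kappa r/c_0$.

\textbf{A flat layer.} The Fisher information of a $\rho$-correlated pair in $\RR^m$ about $\rho$ is $m(1+\rho^2)/(1-\rho^2)^2$. Its information about $\artanh\rho$ is therefore at most $2m$. The Cram\'er--Rao inequality gives
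\[
\Var\big(f_\ell(X_\ell)\mid X_{\ell-1}\big)\ge\frac{f_{\ell-1}'(X_{\ell-1})^2}{2m_\ell}.
\]
The sequence $f_\ell(X_\ell)$ is a martingale with values in $[0,1]$. So, from every starting point,
\[
\sum_{\ell=1}^L\frac{\EE f_{\ell-1}'(X_{\ell-1})^2}{2m_\ell}\le\frac14.
\]
Sum this over the starting points $v_0,\dots,v_n$. It follows that there is $\ell\in\{0,\dots,L-1\}$ such that, with $f=f_\ell$ and $\mu_i$ the law of $X_\ell$ started from $v_i$,
\[
\sum_{i=0}^n\int(f')^2\,d\mu_i\le\frac{n+1}{2\tau(P)}\le\frac{n\eta}{r^2}.
\]
The closed set $\Gamma=\{|f'|\le\delta/r\}$ thus satisfies $\mu_i(\Gamma^c)\le n\eta/\delta^2$ for every $i$.

\textbf{Moving the starting point.} Define closed sets $E_0=\Gamma\cap\{f\ge3/4\}$ and $E_{i+1}=\Gamma\cap E_i^t$. Within distance $t$ of $\Gamma$ we have $|f'|\le2\delta/r$. By induction $f\ge3/4-2i\delta t/r$ on $E_i$. Since $2n\delta t/r\le8\kappa\delta/c_0=1/4$, we have $f\ge1/2$ on $E_n$.

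Put $p_i=\mu_i(E_i^c)$. Since $\int f\,d\mu_0=f_0(v)>1-\eta$, Markov's inequality gives $p_0\le4\eta+n\eta/\delta^2$. The $(t/2)$-neighborhood of the complement of $E_i^t$ is disjoint from $E_i$. So Theorem~\ref{thm:SP}(ii), with radius $t/2$, gives
\[
p_{i+1}\le Cp_i^{1/4}+n\eta/\delta^2.
\]
As $n$ and $\delta$ depend only on $\kappa$, we can choose $\eta(\kappa)<1/4$ so small that $p_n\le1/2$. Then $f_0(v')=\int f\,d\mu_n\ge1/4$, which contradicts \eqref{eq:contra}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Put $t=r/\delta\le r_N$. If some layer has $m_\ell^{-1/2}\ge t$, the claim follows from \eqref{eq:narrow}. So assume that every layer contributes less than $r^2/\delta^2$ to $\tau(P)$. Let $\eta=\eta(\delta^{-2})$ be given by Lemma~\ref{lem:overlap}, and put
\[
n=\lceil\eta^{-1}\log(1/\delta)\rceil,\qquad B=n\,(\delta^2/\eta+\delta^{-2}).
\]
We can then cut $P$ into consecutive segments $P_1,\dots,P_n$, each of effective depth at least $(\delta r)^2/\eta$. Lemma~\ref{lem:overlap} at scale $\delta r$ gives, for every $i$ and $A$,
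\begin{equation}\label{eq:ov}
P_i(w,A)\le P_i(w',A^{\delta r})+1-\eta\qquad\text{whenever }\dist(w,w')\le t.
\end{equation}

Let $\mu_i,\mu_i'$ be the laws after $i$ segments, started from $v$ and $v'$. We construct decompositions
\[
\mu_i-\mu_i'=\nu_i-\nu_i'+\beta_i.
\]
Here $\nu_i,\nu_i'$ are positive measures of the same mass $M_i$. The signed measure $\beta_i$ is a mixture, with total weight $1-M_i$, of differences $\tilde P(w,\cdot)-\tilde P(w',\cdot)$, where $\tilde P$ is a possibly empty segment and $\dist(w,w')\le\delta r$. We start with $\beta_0=0$ and $M_0=1$. For any such decomposition and any $s\le r_N$, Theorem~\ref{thm:SP}(i) gives
\begin{equation}\label{eq:beta}
\Big|\int\psi\,d\beta_i\Big|\le\frac{C\delta r}{s}\|\psi\|_s,\qquad
\Big|\int\psi\,d(\mu_i-\mu_i')\Big|\le\frac{Cr}{s}\|\psi\|_s.
\end{equation}
The constants do not grow with $i$, because the theorem is applied once to each whole segment.

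Take $s=t$ in \eqref{eq:beta} and use the functions in \eqref{eq:bump}. This gives $\nu_i(A)\le\nu_i'(A^t)+C_1\delta$ for all closed $A$, with an absolute constant $C_1$. By Proposition~\ref{prop:strassen}, some coupling of $\nu_i$ and $\nu_i'$ puts mass at least $(M_i-C_1\delta)_+$ on pairs within distance $t$. Integrate \eqref{eq:ov} over these pairs and use the trivial bound on the others. We get
\[
\nu_iP_{i+1}(A)\le\nu_i'P_{i+1}(A^{\delta r})+M_i-\eta(M_i-C_1\delta)_+.
\]
By Proposition~\ref{prop:strassen} again, some coupling of $\nu_iP_{i+1}$ and $\nu_i'P_{i+1}$ puts mass at least $\eta(M_i-C_1\delta)_+$ on pairs within distance $\delta r$. Add the difference of the marginals of this part to $\beta_iP_{i+1}$ to form $\beta_{i+1}$. Let $\nu_{i+1},\nu_{i+1}'$ be the marginals of the rest. Then
\[
(M_{i+1}-C_1\delta)_+\le(1-\eta)(M_i-C_1\delta)_+,
\]
so $M_n\le(C_1+1)\delta$. By \eqref{eq:beta}, $|P\psi(v)-P\psi(v')|\le(2M_n+C\delta r/s)\|\psi\|_s$, which proves the lemma.
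\end{proof}

\subsubsection{Iteration over scales}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We claim that there is an absolute constant $\Lambda\ge1$ such that, whenever $R\le r_N/\Lambda$, every observable $f$ of a segment of effective depth at least $4\Lambda^2R^2$ satisfies
\begin{equation}\label{eq:claim}
|\Delta_u^2f|\le|u/R|^{5/4}\qquad\text{for all }u.
\end{equation}
The theorem follows from this claim. Indeed, take $R=\min\{\sqrt\tau/2,r_N\}/\Lambda$. Lemma~\ref{lem:dyadic} gives $|f'|\le C/R\le C\sqrt{m_{\rm eff}}$ for every observable of the network. Integrate from $\artanh\rho$ to $\artanh\tilde\rho$ and take the supremum over observables.

We prove the claim by induction on the number of layers, simultaneously for all $R$.

\textbf{Case 1: some layer has $1/m_\ell\ge\Lambda^2R^2$.} This includes the case of a single layer. Now \eqref{eq:narrow} holds with $s\ge\Lambda R$. Since also $|\Delta_u^2f|\le4$, we get $|\Delta_u^2f|\le C|u/(\Lambda R)|^{5/4}$. This implies \eqref{eq:claim} if $\Lambda$ is large.

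\textbf{Case 2: every layer has $1/m_\ell<\Lambda^2R^2$.} Take the shortest final run of layers whose effective depth is at least $\Lambda^2R^2$. Its effective depth is less than $2\Lambda^2R^2$, so the preceding layers form a segment $P$ with $\tau(P)\ge2\Lambda^2R^2$. Write $f=P\tilde f$, where $\tilde f$ is an observable of the final run. By the induction hypothesis, $\tilde f$ satisfies \eqref{eq:claim} with $R/2$ in place of $R$. Lemma~\ref{lem:dyadic} gives a uniformly convergent expansion
\[
\tilde f=\sum_{j\ge0}f_j,\qquad\|f_j\|_{s_j}\le C(s_j/R)^{5/4},\qquad s_j=2^{-j-1}R.
\]

The claim is trivial for $|u|\ge4R$, so let $0<|u|<4R$. Fix $\delta\in(0,1/2)$, and suppose that $\Lambda\ge4/\delta$ and $\Lambda^2\ge8B(\delta)$. Then Lemma~\ref{lem:contract} applies to $P$ with $r=|u|$. Write $t_j=s_j/|u|$. That lemma and Theorem~\ref{thm:SP}(i) give
\[
|\Delta_u^2Pf_j|\le C|u/R|^{5/4}\,t_j^{5/4}\min\big\{\delta(1+1/t_j),\ t_j^{-3/2}\big\}.
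\]
If $t_j\le1$, the product of $t_j^{5/4}$ and the minimum is at most $2\delta t_j^{1/4}$. If $t_j>1$, the minimum is at most $(2\delta)^{1/12}t_j^{-11/8}$, so the product is at most $(2\delta)^{1/12}t_j^{-1/8}$. The $t_j$ form a geometric sequence. Summing over $j$ gives
\[
|\Delta_u^2f|\le C_2\,\delta^{1/12}|u/R|^{5/4},
\]
where the absolute constant $C_2$ depends on neither $\delta$ nor $\Lambda$. Choose $\delta$ with $C_2\delta^{1/12}\le1$, and then choose $\Lambda$ large enough for both cases. This proves \eqref{eq:claim}.
\end{proof}

\subsubsection{Sharpness}

\begin{lemma}[Linear networks]\label{lem:linear}
If $\Phi_\ell(z)=z/\|z\|$ for all $\ell$, then $\EE|\rho_L-\rho|\le C\sqrt\tau$.
\end{lemma}

\begin{proof}
Given $\rho_{\ell-1}$, the vector $(\langle z,z'\rangle,\|z\|^2,\|z'\|^2)/m_\ell$ has mean $(\rho_{\ell-1},1,1)$ and mean squared deviation at most $C/m_\ell$. The correlation $\rho_\ell$ is a bounded function of this vector, with uniformly bounded first and second derivatives within distance $1/2$ of the mean. Its first-order Taylor remainder is therefore at most $C$ times the squared deviation. Hence $\rho_\ell-\rho_{\ell-1}$ has conditional mean $O(1/m_\ell)$ and conditional variance $O(1/m_\ell)$. Summing the drifts and the orthogonal martingale increments gives $\EE|\rho_L-\rho|\le C(\tau+\sqrt\tau)$. This proves the claim for $\tau\le1$, and it is trivial for $\tau>1$.
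\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Take $\tilde\rho=c\,m_{\rm eff}^{-1/2}\le1/2$, with $c$ so small that Theorem~\ref{thm:main} gives $\|Q_0-Q_{\tilde\rho}\|_{\rm TV}\le1/2$. Since $|\hat\rho|+|\hat\rho-\tilde\rho|\ge\tilde\rho$, the risks at $0$ and $\tilde\rho$ add up to at least $\tilde\rho/2$. This is the lower bound.

For the upper bound, use the best of three schemes. The linear network with $\hat\rho=\rho_L$ has risk at most $C\sqrt{L/m}$, by Lemma~\ref{lem:linear}. The estimator $0$ has risk at most $1/2$. If $k=\lfloor\log_2N\rfloor\ge1$, store the signs of $k$ coordinates of $z^1$ in the register and keep them there. The fraction $\hat p$ of disagreements between the two sign vectors has mean $\arccos(\rho)/\pi$ and variance at most $1/(4k)$. So $\cos(\pi\hat p)$ has risk at most $\pi/(2\sqrt k)$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:kernels}}

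\begin{proof}[Proof of Theorem~\ref{thm:GP}]
(i) Write $K(\rho)=\sum_jp_j\rho^j$. Use the linear activation in the first $L-1$ layers. In the last layer use the compressed activation $\sigma=\sum_j\sqrt{p_j}\,e_j$ of \citet{LT20}. By Lemma~\ref{lem:linear}, $\rho_{L-1}\to\rho$ in probability. Also $m_L\ge1/\tau_n\to\infty$. The products $\sigma(z_i)\sigma(z_i')$ are uniformly integrable over all correlations, since they are bounded in modulus by $(\sigma(z_i)^2+\sigma(z_i')^2)/2$. The weak law of large numbers and \eqref{eq:mehler} therefore give $\rho_L-K(\rho_{L-1})\to0$ in probability. As $K$ is continuous, $\rho_L\to K(\rho)$ for every pair of inputs. Given the hidden layers, $y$ is a centered Gaussian process with covariance $\rho_L$, so the claim follows.

(ii) The characteristic function of $y(x)-y(x')$ is $\EE e^{-t^2(1-\rho_L)}$, and by assumption it converges to $e^{-t^2(1-K(\rho))}$. Taking $t^2=1$ and $t^2=2$ shows that $e^{-(1-\rho_L)}\to e^{-(1-K(\rho))}$ in $L^2$. Thus $\rho_L\to K(\rho)$ in probability. Consequently $K(\rho)\ne K(\tilde\rho)$ implies $\|Q_\rho-Q_{\tilde\rho}\|_{\rm TV}\to1$. Pass to a subsequence on which $\tau_n$ is bounded below. By Theorem~\ref{thm:main}, this distance is then at most $1/2$ for all $\tilde\rho$ in a fixed neighborhood of $\rho$. So $K$ is locally constant, and hence constant, on $(-1,1)$.
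\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:features}]
Take $\rho=1/4$ and $\tilde\rho=1/4+3\epsilon/\beta\le1/2$. By convexity $K(\tilde\rho)-K(\rho)\ge3\epsilon$, so the hypothesis gives $\|Q_\rho-Q_{\tilde\rho}\|_{\rm TV}\ge1/3$. Theorem~\ref{thm:main} then gives $1/\tau+1\ge c\beta^2/\epsilon^2$. If $\epsilon/\beta$ is small enough, the term $1$ can be absorbed, and $\tau\le C\epsilon^2/\beta^2$. Finally, $\sum_\ell m_\ell\ge L^2/\tau$ by Cauchy--Schwarz.
\end{proof}

\end{document}
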